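\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Gaussian Relaxation from Almost Every Start]{Gaussian Relaxation from Almost Every Start: Collapse, Convergence, and Kernel Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the gradient flow, in the mean and a scalar standard deviation, of the Gaussian average of an objective function on $\Rr^d$. For every coercive Borel objective of polynomial growth, we prove that the standard deviation tends to zero from almost every initial condition. This holds in almost every linear coordinate system, and in every one if $d=1$. The objective need not be convex, continuous, or generic. Under additional regularity and non-degeneracy conditions, which in one dimension allow kinks and jumps, the mean converges to a local minimizer. After an exponential transformation of the objective with a large enough parameter, it converges to a global minimizer. We also prove a converse: up to dilation, the Gaussian and Student laws are the only rotation-invariant sampling laws with this collapse property.
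\end{abstract}

\maketitle

\section{Introduction}

When an objective function can only be sampled, a common strategy is to move a probability distribution so as to decrease the average of the objective. This produces a candidate minimizer only if the distribution concentrates. One can force concentration with a cooling schedule. Gomes and Gomes \cite{GG} instead let the standard deviation follow the gradient, as natural evolution strategies do \cite{W}. They proved that their one-dimensional flow converges for smooth, coercive, strictly convex objectives, and that their algorithm converges locally. They left global convergence and higher dimensions for future work.

Here, we show that no schedule is needed. For every coercive Borel objective of polynomial growth, in any dimension, almost every initial Gaussian concentrates by itself. We also determine which other rotation-invariant sampling laws behave in this way.

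\subsection{Relaxation and traps}

Let $f:\Rr^d\to\Rr$, let $Z$ be a standard Gaussian vector, and fix an invertible matrix $B$, which represents the choice of linear coordinates. The relaxed functional is
\begin{equation}\label{Fdef}
F(\mu,\sigma)=E\,f\big(B(\mu+\sigma Z)\big),\qquad \mu\in\Rr^d,\quad \sigma>0,
\end{equation}
and its gradient flow is
\begin{equation}\label{gf}
(\dot\mu,\dot\sigma)=-\nabla F(\mu,\sigma).
\end{equation}
For $d=1$ and $B=1$, this is the flow of \cite{GG}. We say that a trajectory \emph{collapses} if $\sigma\to0$ at the end of its maximal interval of existence.

The functional solves the heat equation
\begin{equation}\label{heat}
F_\sigma=\sigma\Delta_\mu F.
\end{equation}
As noted in \cite{GG}, the minimum principle then excludes minima with $\sigma>0$. This does not imply collapse, because a degenerate saddle may attract an open set, as the origin does for $x^3+y^2$. Degenerate saddles occur in the simplest examples. For $f(x)=(x^2-1)^2$ and $B=1$, the point $(0,1/\sqrt3)$ is critical, with Hessian $\operatorname{diag}(0,8)$. For a general Borel function, the degeneracy can be of much higher order. The question is whether such a point can be a \emph{trap}, that is, attract a set of positive measure.

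\subsection{Main results}

Our main result, Theorem \ref{main}, applies to every Borel function of polynomial growth that is coercive or, more generally, confining (Assumption \ref{a1}). It states that almost every trajectory collapses, for almost every $B$ if $d\geq2$ and for every $B$ if $d=1$. The mechanism depends on the dimension. For $d\geq2$ and almost every $B$, each critical point of $F$ is a \emph{strict saddle}: its Hessian has a negative eigenvalue. For $d=1$, this is false, but each critical point attracts only finitely many trajectories.

Theorem \ref{conv} identifies the limit under further regularity and non-degeneracy conditions. In one dimension, these allow finitely many kinks and jumps. If such an objective has $m$ local minimizers, then all but at most $2(m-1)$ non-constant trajectories converge to one of them. Applied to $-e^{-\beta f}$, with $\beta$ above an explicit threshold, the theorem gives convergence to a global minimizer (Corollary \ref{global}).

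Theorem \ref{kernel} shows that collapse is rare among sampling laws. Up to dilation, a rotation-invariant law has this property if and only if it is Gaussian or Student. In particular, averaging over balls or spheres can create traps. On the line, the laws of full support with this property are the Gaussian and Pearson type IV laws.

Finally, Section \ref{diag} gives a smooth objective on $\Rr^2$ for which the Gaussian flow with a diagonal covariance and fixed axes does have a trap. All our results concern the exact flow; we do not bound the number of function evaluations.

\subsection{Prior work}

Global guarantees for Gaussian smoothing usually combine a prescribed schedule with hypotheses on the landscape \cite{HLS,YPSQ}. The single-loop method of \cite{IWIT} can use the derivative in the smoothing parameter, but it also forces that parameter to decrease. Rank-based isotropic flows were analyzed in \cite{AAH}, for monotone transformations of convex quadratics and near non-degenerate minimizers. Exponential weights are a standard device for singling out global minimizers; see, for example, \cite{FHKM,YPSQ}. Corollary \ref{global} combines this device with our collapse theorem.

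Gradient methods avoid strict saddles from almost every initial condition \cite{LSJR,BRTW}. Achour, Hryniewicz, and Westdickenberg \cite{AHW} gave a criterion, based on blow-up, for avoiding certain non-strict saddles. In scale-space theory, the critical points of a generic solution of \eqref{heat} are known to be saddles \cite{GC}. We are not aware of an earlier collapse theorem that covers every objective.

The Gaussian is also singled out by the requirement that smoothing create no new zero crossings \cite{BWBD,YP}. Lemma \ref{dual} uses a duality argument of the kind found there. Our requirement is different, and it admits some of the stationary laws of Pearson diffusions \cite{Wo}. For Student laws, we use the equation of Caffarelli and Silvestre \cite{CS} and a conservation argument that goes back to the theory of Green lines \cite{BC}. The zero counting in Section \ref{convsec} follows Sturm and Laguerre (see \cite{An}), and the example in Section \ref{diag} borrows the idea of stabilization by vibration \cite{Me}.

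\section{Mathematical properties of the relaxed functional}

We first show that a trajectory either collapses or converges to a critical point. Then, we record two criteria for a set of initial conditions to be null.

\subsection{Assumptions and elementary properties}

\begin{hyp}\label{a1}
The function $f$ is Borel, and $|f|$ is bounded by a polynomial. Moreover, $f$ is confining: the limit $f_\infty=\lim_{|x|\to\infty}f(x)$ exists in $(-\infty,+\infty]$, and $\sup_{|x|\leq R}f<f_\infty$ for every $R$.
\end{hyp}

Coercive functions correspond to $f_\infty=+\infty$. Under Assumption \ref{a1}, the Gaussian integral in \eqref{Fdef} extends holomorphically in its parameters, so $F$ is real analytic for $\sigma>0$.

We use two consequences of the {\L}ojasiewicz inequality \cite{Lo}. A gradient trajectory of an analytic function that has an accumulation point as $t\to\infty$ converges to that point, which is critical. In addition, the trajectories contained in a fixed compact set have uniformly bounded length.

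\begin{lem}\label{alt}
Suppose that Assumption \ref{a1} holds. Then, each trajectory of \eqref{gf} is bounded, and it either collapses or converges to a critical point with $\sigma>0$.
\end{lem}

\begin{proof}
The function $f$ is bounded below, and $F<f_\infty$. As $|\mu|+\sigma\to\infty$, the Gaussian mass of each ball tends to zero, so $F\to f_\infty$. Since $F$ is non-increasing along trajectories, they are bounded. If $\sigma$ does not tend to zero, the trajectory has an accumulation point with $\sigma>0$. Hence, it exists for all time, and {\L}ojasiewicz's theorem applies.
\end{proof}

\subsection{Null sets}

The first criterion is a standard consequence of the center-stable manifold theorem \cite[Theorem III.7]{Sh}; see also \cite{BRTW}.

\begin{lem}\label{strict}
For the gradient flow of a $C^2$ function, the points whose trajectories converge to a strict saddle form a null set. The saddles need not be isolated.
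\end{lem}

\begin{lem}\label{null}
Let $E\subset\Rr^n$ be measurable, and let $N\subset\Rr^n$ be compact and null. Let $\psi_j$ be $C^1$ maps into $\Rr^n$, defined near $E$ and injective on $E$, whose Jacobians are at least $c>0$ on $E$. If $\operatorname{dist}(\psi_j(x),N)\to0$ for each $x\in E$, then $E$ is null.
\end{lem}

\begin{proof}
Otherwise, by Egorov's theorem, the convergence is uniform on a set $E'\subset E$ of positive measure. Then $|\psi_j(E')|\to0$, whereas $|\psi_j(E')|\geq c|E'|$.
\end{proof}

\section{Collapse}

This section establishes the following theorem.

\begin{teo}\label{main}
Suppose that $f$ satisfies Assumption \ref{a1}.
\begin{enumerate}
\item[(a)] If $d\geq2$, then, for almost every $B$, each critical point of $F$ with $\sigma>0$ is a strict saddle.
\item[(b)] If $d=1$, then, for every $B$, each critical point of $F$ with $\sigma>0$ is isolated and attracts only finitely many trajectories.
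\end{enumerate}
In both cases, for those $B$, the flow \eqref{gf} collapses from almost every initial condition.
\end{teo}

We prepare the two cases separately and complete the proof in Section \ref{mainproof}. The \emph{order} of a non-constant analytic function at a point is the least $k\geq1$ for which its $k$-th derivative is non-zero there.

\subsection{Higher dimensions}

For $m\in\Rr^d$ and $\Sigma$ positive definite, let
\[
G(m,\Sigma)=E\,f(m+\Sigma^{1/2}Z).
\]
This function is analytic. In this subsection, $\nabla^jG$ denotes the symmetric tensor of $j$-th derivatives in $m$, and brackets denote contraction. By the heat equation, along a curve with velocity $(\dot m,\dot\Sigma)=(\dot m,\Xi)$, we have
\begin{equation}\label{chain}
\frac{d}{d\tau}\nabla^jG=\nabla^{j+1}G[\dot m]+\frac12\nabla^{j+2}G[\Xi].
\end{equation}

The flow \eqref{gf} explores a ray of covariances. A typical ray may meet a hypersurface, but it misses a set of codimension two. This is the role of the next result.

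\begin{pro}\label{codim}
Suppose that $d\geq2$ and that Assumption \ref{a1} holds. Consider the matrices $\Sigma$ for which there exists $m$ with
\[
\nabla G(m,\Sigma)=0,\qquad \nabla^2G(m,\Sigma)=0.
\]
These matrices lie in a countable union of submanifolds of codimension at least two in the space of symmetric matrices.
\end{pro}

\begin{proof}
We have $G<f_\infty$, and $G(m,\Sigma)\to f_\infty$ as $|m|\to\infty$. Since $d\geq2$, it follows that
\begin{equation}\label{nonconst}
G(\cdot,\Sigma)\text{ is not constant on any hyperplane.}
\end{equation}
In particular, its order is finite everywhere.

For $k\geq3$, the set of $(m,\Sigma)$ where this order equals $k$ is semianalytic. Hence, it is a countable union of analytic manifolds on which the projection to $\Sigma$ has constant rank \cite{DM}. If the proposition fails, one of these projections has corank at most one. We then obtain an analytic hypersurface $\mathcal S$ of covariances and an analytic map $m(\Sigma)$ on $\mathcal S$ such that the tensors $T_j=\nabla^jG(m(\Sigma),\Sigma)$ satisfy
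\[
T_1=\dots=T_{k-1}=0,\qquad T_k\neq0.
\]
Let $\Xi$ be tangent to $\mathcal S$, and let $\dot m=dm[\Xi]$. Taking $j=k-2$ and $j=k-1$ in \eqref{chain} gives
\begin{equation}\label{two}
T_k[\Xi]=0,\qquad T_k[\dot m]+\tfrac12T_{k+1}[\Xi]=0.
\end{equation}

\emph{Step 1: the normal to $\mathcal S$ has rank one.}
Let $Q$ be a unit normal. The first identity in \eqref{two} shows that $T_k=Q\otimes R$ for a non-zero symmetric tensor $R$ with $k-2$ indices. Contracting $k-3$ of these indices with suitable vectors, we find a unit vector $a$ such that $Q\otimes a$ is symmetric; that is,
\[
Q(u,v)\,(a\cdot w)=Q(u,w)\,(a\cdot v)\qquad\text{for all }u,v,w.
\]
Taking $w=a$ shows that $Q$ annihilates $a^\perp$. Therefore, $Q=\pm aa^T$, and $T_k$ is a non-zero multiple of $a^{\otimes k}$. Locally, we can choose $a$ to depend analytically on $\Sigma\in\mathcal S$.

The tangent space of $\mathcal S$ is $\{\Xi:a^T\Xi a=0\}$. It contains the space $V_a$ of symmetric matrices with $\Xi a=0$.

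\emph{Step 2: if $\Xi\in V_a$, then $a\cdot dm[\Xi]=0$ and $da[\Xi]=0$.}
For $v\perp a$ and any $w$, the matrix $vw^T+wv^T$ is tangent to $\mathcal S$. By the second identity in \eqref{two}, $T_{k+1}[v,w]$ is a multiple of $a^{\otimes(k-1)}$. Thus, $T_{k+1}[v,v',w]=0$ whenever $v,v'\perp a$. Since $w$ is arbitrary, $T_{k+1}[\Xi]=0$ for $\Xi\in V_a$. The same identity now gives $T_k[\dot m]=0$, which means that $a\cdot\dot m=0$.

Next, the second fundamental form of $\mathcal S$ is symmetric. Hence, for $\Xi\in V_a$ and any tangent $\Xi'$,
\[
da[\Xi]\cdot\Xi'a=da[\Xi']\cdot\Xi a=0.
\]
Choosing $\Xi'=av^T+va^T$ with $v\perp a$ gives $da[\Xi]\cdot v=0$. Because $|a|=1$, we conclude that $da[\Xi]=0$.

\emph{Step 3: restriction to a hyperplane.}
Fix $\Sigma_0\in\mathcal S$, and let $a_0=a(\Sigma_0)$ and $m_0=m(\Sigma_0)$. Given $\Theta\in V_{a_0}$, consider the tangent vector field
\[
(I-aa^T)\,\Theta\,(I-aa^T)\in V_a.
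\]
By Step 2, $a$ and $a\cdot m$ are constant along its integral curves. Thus, the curve through $\Sigma_0$ is $\Sigma_0+\tau\Theta$. For all small $\Theta\in V_{a_0}$, we therefore have $\Sigma_0+\Theta\in\mathcal S$ and
\[
y(\Theta):=m(\Sigma_0+\Theta)-m_0\in a_0^\perp.
\]

Define $g(y,\Theta)=G(m_0+y,\Sigma_0+\Theta)$ for $y\in a_0^\perp$. This function satisfies \eqref{chain} on $a_0^\perp$. By \eqref{nonconst}, the order of $g(\cdot,\Theta)$ at $y(\Theta)$ is finite. Let $l\geq3$ be its least value for $\Theta$ in a small open ball. Then, $\nabla^{l-2}g$ and $\nabla^{l-1}g$ vanish at all the points $(y(\Theta),\Theta)$. Differentiating the first of these tensors with \eqref{chain}, we get
\[
\nabla^lg(y(\Theta),\Theta)[\Xi]=0\qquad\text{for all }\Xi\in V_{a_0}.
\]
But $V_{a_0}$ consists of all symmetric matrices on $a_0^\perp$. Hence, $\nabla^lg(y(\Theta),\Theta)=0$ throughout the ball, which contradicts the choice of $l$.
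\end{proof}

\subsection{A planar lemma}

In one dimension, a change of coordinates cannot remove a degenerate saddle. Instead, we use the fact that the flow cannot shrink a segment to a point along a direction where the second derivative is controlled by the gradient.

\begin{lem}\label{planar}
Let $F$ be analytic near a compact planar domain $D$ bounded by an analytic Jordan curve. Suppose that:
\begin{enumerate}
\item[(i)] $F$ has a single critical point $P$ in $D$; this point is interior, is not a local extremum, and satisfies $F(P)=0$;
\item[(ii)] the restriction of $F$ to $\partial D$ has $2n$ zeros, all simple;
\item[(iii)] there are a finite set $\mathcal E$ of unit vectors and a constant $C$ such that $\min_{e\in\mathcal E}F_{ee}\leq C|\nabla F|$ on $D$.
\end{enumerate}
Then, at most $n$ non-constant trajectories of $-\nabla F$ converge to $P$.
\end{lem}

\begin{proof}
\emph{Step 1: strips.}
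A closed level curve in $D$ would enclose a local extremum. Hence, for small $c>0$, the set $D\cap\{F=c\}$ is a union $L$ of $n$ disjoint arcs. By Hardt's triviality theorem for subanalytic sets \cite{DM}, there are $\epsilon>0$ and a subanalytic homeomorphism
\[
D\cap\{0<F<\epsilon\}\simeq L\times(0,\epsilon)
\]
whose second component is $F$. It can be chosen so that each of the sets $\{F_{ee}\leq C|\nabla F|\}$ and $\{F_{ee^\perp}\leq0\}$, for $e\in\mathcal E$, becomes a product.

Thus, finitely many curves $\{\lambda\}\times(0,\epsilon)$, which we call walls, cut the $n$ components into open strips. For each strip, there are $e\in\mathcal E$ and an orientation of $e^\perp$ such that
\begin{equation}\label{signs}
F_{ee}\leq C|\nabla F|,\qquad F_{ee^\perp}\leq0
\end{equation}
throughout the strip.

By the monotonicity theorem \cite{DM}, after decreasing $\epsilon$, each wall is $C^1$ and is either everywhere tangent or everywhere transversal to $\nabla F$. In the first case, the wall is part of a trajectory. In the second, it is always crossed in the same direction, so a trajectory that stays in $D$ crosses it at most once. A non-constant trajectory converging to $P$ has $F\downarrow0$. Therefore, it eventually follows one wall or stays in one strip.

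\emph{Step 2: enclosed regions.}
Suppose that two distinct trajectories converge to $P$ in the same component. Together with $P$ and an arc of a low level set $\{F=c_0\}$, they form a Jordan curve. Its interior, $W$, contains no critical point, so $0<F<c_0$ on $W$. Thus, $W$ is the region between the two trajectories in $L\times(0,c_0)$. No trajectory can leave $W$, so all trajectories in $W$ converge to $P$.

\emph{Step 3: at most one converging trajectory stays in each strip.}
Otherwise, the region $W$ of Step 2 lies in a strip. Let $\varphi_t$ be the flow, and take a segment in $W$ parallel to $e$. At any point of this segment, write $D\varphi_t\,e=v_1e+v_2e^\perp$. Then,
\[
\dot v_1=-F_{ee}v_1-F_{ee^\perp}v_2,\qquad
\dot v_2=-F_{ee^\perp}v_1-F_{e^\perp e^\perp}v_2,
\]
with $(v_1,v_2)=(1,0)$ initially. By \eqref{signs}, the off-diagonal coefficients are non-negative. Hence, $v_1,v_2\geq0$ and $\dot v_1\geq-C|\nabla F|v_1$. If $\ell$ bounds the lengths of the trajectories in $D$, we obtain $v_1\geq \exp(-C\ell)$ for all time. Integrating over the segment shows that its endpoints remain a fixed distance apart. This is impossible, as both converge to $P$.

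Consequently, only finitely many trajectories converge to $P$. By Step 2, no component contains two of them.
\end{proof}

\subsection{One dimension}

\begin{pro}\label{oned}
Suppose that $d=1$ and that Assumption \ref{a1} holds. Let $P=(\mu_0,\sigma_0)$ be a critical point of $F$, and let $k$ be the order of $F(\cdot,\sigma_0)$ at $\mu_0$. Then, $k\geq3$, the point $P$ is isolated, and at most $\lceil k/2\rceil$ non-constant trajectories converge to $P$.
\end{pro}

\begin{proof}
The order is finite because $F(\cdot,\sigma_0)$ is not constant, and $k\geq3$ by \eqref{heat}. The function
\[
u(x,s)=F\Big(\mu_0+x,\sqrt{\sigma_0^2+2s}\Big)-F(P)
\]
is analytic near the origin and solves $u_s=u_{xx}$. Its Taylor series shows that, as $r\to0$,
\[
r^{-k}u(rx,r^2s)\to c\,p_k(x,s)
\]
in $C^1$ on compact sets, where $c\neq0$ and $p_k=e^{s\partial_x^2}x^k$.

For $s<0$, $p_k(\cdot,s)$ is a rescaled Hermite polynomial with $k$ simple real zeros, and consecutive Hermite polynomials have no common zero. For $s=0$, it equals $x^k$. For $s>0$, it vanishes only if $k$ is odd and $x=0$. It follows that
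\[
\nabla p_k=\big(kp_{k-1},\,k(k-1)p_{k-2}\big)
\]
vanishes only at the origin. It also follows that $p_k$ has $2\lceil k/2\rceil$ zeros on the curve $x^4+s^2=1$. These zeros are simple, because the curve is transversal to the dilations $(x,s)\mapsto(rx,r^2s)$.

Hence, for small $r$, conditions (i) and (ii) of Lemma \ref{planar} hold for $F-F(P)$ on the domain $x^4+s^2\leq r^4$, with $n=\lceil k/2\rceil$. Condition (iii) holds in the direction of $\mu$, since $F_{\mu\mu}=F_\sigma/\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{mainproof}

\begin{proof}
Let $d\geq2$, and suppose that $F$ has a critical point with a positive semidefinite Hessian. By \eqref{heat}, the block $\nabla_\mu^2F$ has zero trace there, so it vanishes. Since $F(\mu,\sigma)=G(B\mu,\sigma^2BB^T)$, the matrix $\sigma^2BB^T$ belongs to the set in Proposition \ref{codim}. The cone generated by that set is null. So is its preimage under $B\mapsto BB^T$, which is a submersion on invertible matrices. This proves (a), and collapse follows from Lemmas \ref{alt} and \ref{strict}.

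Proposition \ref{oned} gives (b). In that case, by Lemma \ref{alt}, the initial conditions that do not collapse form a countable union of points and curves.
\end{proof}

\subsection{Prescribed coordinates}

The exceptional set of matrices in Theorem \ref{main}(a) can be non-empty. For $f(x)=(|x|^2-1)^2$, it contains $B=I$. Even for such matrices, a trap would require the whole Hessian to vanish.

\begin{pro}\label{fixed}
Suppose that Assumption \ref{a1} holds, and let $B$ be any invertible matrix. Then, from almost every initial condition, the flow either collapses or converges to a critical point where $\nabla^2F=0$.
\end{pro}

\begin{proof}
Write $A=\nabla^2_\mu F$, $b=\nabla_\mu F_\sigma$, and $c=F_{\sigma\sigma}$. By Lemmas \ref{alt} and \ref{strict}, we need only consider critical points $P$ with a non-zero positive semidefinite Hessian. At such a point, $A=0$, $b=0$, and $c=c_0>0$. Take a small closed ball $U$ around $P$ on which $\|A\|\leq c_0/2\leq c$. Countably many of the corresponding open balls cover all such points. Thus, it suffices to show that the set $E$ of points whose trajectories stay in $U$ is null.

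In $U$, the set $\{F_\sigma=0\}$ lies in an analytic graph $\sigma=\psi(\mu)$. The function $h(\mu)=F(\mu,\psi(\mu))$ satisfies $\Delta h=-c|\nabla\psi|^2$. If $h$ were constant, then $\psi$ would be constant, and so would $F(\cdot,\sigma)$ for some $\sigma$. This contradicts Assumption \ref{a1}. Hence, $\{\nabla h=0\}$ is null, and the critical points in $U$ project onto a compact null set $N\subset\Rr^d$.

Let $(w,z)\in\Rr^d\times\Rr$ be the difference of two trajectories in $U$. Averaging the Hessian between them, we find that the terms in $b$ cancel, and
\[
\frac{d}{dt}\big(|w|^2-z^2\big)\geq-c_0\big(|w|^2-z^2\big).
\]
Therefore, the map $\mu(0)\mapsto\mu(t)$ is injective on each slice $E\cap\{\sigma=\sigma_0\}$. The same inequality holds for the linearized flow, which thus carries the horizontal hyperplane to a graph $z=p\cdot w$ with $|p|<1$. The slope $p$ and the Jacobian $J$ of $\mu(0)\mapsto\mu(t)$ satisfy
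\[
\dot p=-b-cp+Ap+(b\cdot p)p,\qquad \frac{d}{dt}\log J=-\tr A-b\cdot p.
\]
By \eqref{heat}, $\tr A=-\dot\sigma/\sigma$. Consequently,
\[
\frac{d}{dt}\log\frac{J\sqrt{1-|p|^2}}{\sigma}=\frac{c|p|^2-Ap\cdot p}{1-|p|^2}\geq0,
\]
and $J\geq\sigma/\sigma_0$ is bounded below. By Lemma \ref{null}, each slice is null, and hence so is $E$.
\end{proof}

\section{Convergence to minimizers}\label{convsec}

Collapse needs no regularity, but identifying the limit does. For instance, if $f=x^3$ and $B=1$, then $w=\mu\pm\sigma$ solves $\dot w=-3w^2$. Thus, the whole wedge $\mu>\sigma$ converges to the inflection point. The following assumptions exclude such behavior.

\begin{hyp}\label{a2}
We have $d=1$, and there is a finite set outside which $f$ is $C^2$ with $f'\neq0$. At each point $x$ of this set, $f(x)=\min\{f(x^-),f(x^+)\}$. If such a point is not a local minimizer, then one of the following holds:
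\begin{itemize}
\item $f$ is $C^2$ near $x$, with $f'(x)=0>f''(x)$;
\item the restrictions of $f$ to the two sides of $x$ extend as $C^2$ functions up to $x$, with non-zero slopes there.
\end{itemize}
\end{hyp}

\begin{hyp}\label{a3}
The function $f$ is $C^2$, and its first and second derivatives have polynomial growth. It has finitely many critical points, each of which is a local minimizer or a strict saddle.
\end{hyp}

\begin{teo}\label{conv}
Suppose that $f$ satisfies Assumption \ref{a1}.
\begin{enumerate}
\item[(a)] Suppose that Assumption \ref{a2} holds and that $f$ has $m$ local minimizers. Then, for every $B$, there are at most $m-1$ critical points of $F$, and at most $2(m-1)$ non-constant trajectories converge to them. Along all other trajectories, $\sigma\to0$ and $B\mu$ converges to a local minimizer of $f$.
\item[(b)] Suppose that Assumption \ref{a3} holds. Then, for almost every $B$ and almost every initial condition, $\sigma\to0$ and $B\mu$ converges to a local minimizer of $f$.
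\end{enumerate}
\end{teo}

The next two lemmas concern part (a). Since its hypotheses are invariant under scaling, we take $B=1$.

\subsection{Counting the exceptional trajectories}

\begin{lem}\label{count}
Under Assumptions \ref{a1} and \ref{a2}, the orders $k$ in Proposition \ref{oned} satisfy
\[
\sum_{P}2\Big\lfloor\frac{k-1}{2}\Big\rfloor\leq2(m-1),
\]
where the sum is over all critical points of $F$.
\end{lem}

\begin{proof}
The derivative $df$ is a measure with $2m-1$ sign changes. Hence, there is a polynomial $p$ of degree $2m-1$ with real roots such that $p\,df$ is non-negative and non-zero. Up to a positive factor, $F_\mu(\mu,\sigma)$ equals
\[
\mathcal L(\lambda)=\int e^{\lambda x-x^2/(2\sigma^2)}\,df(x),\qquad \lambda=\mu/\sigma^2.
\]
Because $p(d/d\lambda)\mathcal L>0$, Rolle's theorem shows that $\mathcal L$ has at most $2m-1$ real zeros, counted with multiplicity.

Let $N(\sigma)$ be the number of zeros of $F_\mu(\cdot,\sigma)$, with multiplicity, and let $S(\sigma)$ be its number of sign changes. We have shown that $N\leq2m-1$. The same argument, applied to $F(\cdot,\sigma)$ instead of $f$, gives $N(\sigma')\leq S(\sigma)$ for $\sigma'>\sigma$. Confinement gives $S\geq1$. Finally, a critical point of order $k$ is a zero of multiplicity $k-1$, so it contributes $2\lfloor(k-1)/2\rfloor$ to $N-S$. Summing over increasing values of $\sigma$ gives the result.
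\end{proof}

\subsection{Behavior at kinks and jumps}

\begin{lem}\label{boundary}
Under Assumptions \ref{a1} and \ref{a2}, along every collapsing trajectory, $\mu$ converges to a local minimizer of $f$.
\end{lem}

\begin{proof}
The accumulation points of $\mu$ form an interval, and $f=\lim F$ at each point of continuity in that interval. As $f$ is piecewise strictly monotone, the interval is a single point, which we take to be $0$. Suppose that $0$ is not a local minimizer, and set $\rho=(\mu^2+\sigma^2)^{1/2}$. The values of $f$ away from $0$ contribute only $O(\sigma^2)$ to $\nabla F$.

If $0$ is a smooth, non-degenerate maximum, then
\[
\rho\dot\rho=-\mu F_\mu-\sigma F_\sigma=-f''(0)\rho^2+o(\rho^2)>0,
\]
which contradicts $\rho\to0$.

Otherwise, let $J=f(0^+)-f(0^-)$, and let $\alpha_-$ and $\alpha_+$ be the left and right slopes, which are non-zero. After a reflection, we may suppose that $J\geq0$ and $\alpha_->0$, because $0$ is not a local minimizer. Let $r=\mu/\sigma$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function at $r$. Subtracting the jump and the kink from $f$ leaves a function that is $C^{1,1}$ near $0$, with zero slope there. Therefore,
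\begin{align*}
F_\mu&=J\phi/\sigma+\alpha_-(1-\Phi)+\alpha_+\Phi+O(\rho),\\
F_\sigma&=-Jr\phi/\sigma+(\alpha_+-\alpha_-)\phi+O(\sigma).
\end{align*}
The jump cancels in $\mu F_\mu+\sigma F_\sigma$. With $X=\mu+\sigma Z$, we get
\begin{equation}\label{rho}
\rho\dot\rho=-E\big[\alpha_-\min(X,0)+\alpha_+\max(X,0)\big]+O(\rho^2).
\end{equation}
If $\alpha_+<0$, the right-hand side is at least $c\rho$ for some $c>0$, which is again a contradiction.

Suppose, then, that $\alpha_+>0$. In this case, $\dot\mu\leq-c$ eventually. Hence, $\mu$ decreases to $0$ through positive values, and the trajectory ends at a finite time $T$. By \eqref{rho}, $\sigma\leq\rho\leq C(T-t)$. Let $\Psi=\Phi-r\phi$, which lies in $(0,1)$ because $d\Psi/dr=r^2\phi$. We have
\[
\sigma\dot r=-F_\mu+rF_\sigma=-J(1+r^2)\phi/\sigma-\alpha_-(1-\Psi)-\alpha_+\Psi+O(\rho)\leq-c.
\]
Thus, $r\to-\infty$, which contradicts $\mu>0$.
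\end{proof}

\subsection{Proof of Theorem \ref{conv}}

\begin{proof}
For $k\geq3$, we have $2\leq\lceil k/2\rceil\leq2\lfloor(k-1)/2\rfloor$. Hence, (a) follows from Proposition \ref{oned} and Lemmas \ref{alt}, \ref{count}, and \ref{boundary}.

For (b), formula \eqref{Fdef} defines a $C^2$ function on $\Rr^{d+1}$ that is even in $\sigma$. The limit set of a collapsing trajectory is connected and consists of points $(\mu,0)$ with $\nabla f(B\mu)=0$. Therefore, it is a single point. If $B\mu$ is a strict saddle of $f$, then $(\mu,0)$ is a strict saddle of $F$. We conclude by Theorem \ref{main} and Lemma \ref{strict}.
\end{proof}

\subsection{Global minimizers}

\begin{cor}\label{global}
Suppose that $f$ satisfies Assumption \ref{a1} and either Assumption \ref{a2} or Assumption \ref{a3}. Choose $\delta>0$ such that $f\geq\min f+2\delta$ at every non-global local minimizer. Fix $p\in(0,1)$ and $\beta>\delta^{-1}\log(1/p)$, and consider the flow \eqref{gf} for the objective $-e^{-\beta f}$.

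Then, for almost every $B$, the mean $B\mu$ converges to a global minimizer of $f$ from almost every initial condition whose Gaussian gives probability at least $p$ to $\{f\leq\min f+\delta\}$.
\end{cor}

\begin{proof}
The function $-e^{-\beta f}$ satisfies the same assumptions as $f$ and has the same local minimizers. Normalize $\min f=0$. Initially, the relaxed functional is at most $-pe^{-\beta\delta}<-e^{-2\beta\delta}$, and it does not increase. By lower semicontinuity, the local minimizer $\bar x$ given by Theorem \ref{conv} satisfies $f(\bar x)<2\delta$. Hence, it is global.
\end{proof}

Every Gaussian gives positive probability to $\{f\leq\min f+\delta\}$, so any compact set of initial Gaussians is covered once $\beta$ is large. However, for large $\beta$, the gradient may be very expensive to estimate by sampling.

\section{The choice of kernel}

We now replace the law of $Z$ in \eqref{Fdef} by an arbitrary probability measure $K$ on $\Rr^d$. We call $K$ \emph{collapsing} if, for every strictly negative Schwartz function $f$, the flow \eqref{gf} collapses for almost every $B$ and almost every initial condition. Such functions satisfy Assumption \ref{a1}, and the corresponding $F$ is smooth for every $K$.

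The Student laws are the dilates of the laws with density proportional to
\begin{equation}\label{student}
(1+|z|^2)^{-(\nu+d)/2},\qquad \nu>0.
\end{equation}
The Pearson type IV laws are the affine images of the laws on $\Rr$ with density proportional to $(1+z^2)^{-a}e^{b\arctan z}$, where $a>1/2$ and $b\in\Rr$.

\begin{teo}\label{kernel}
\leavevmode
\begin{enumerate}
\item[(a)] An $O(d)$-invariant law on $\Rr^d$ has a collapsing dilate if and only if it is a non-degenerate Gaussian or a Student law.
\item[(b)] A law on $\Rr$ with full support is collapsing if and only if it is Gaussian or of Pearson type IV.
\end{enumerate}
Moreover, for the laws \eqref{student} and for the collapsing laws in (b), the flow collapses from almost every initial condition for every $B$ and every bounded $f$ satisfying Assumption \ref{a1}.
\end{teo}

\subsection{A necessary condition}

\begin{lem}\label{dual}
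Suppose that $K$ is collapsing. Then, there are a non-zero positive semidefinite matrix $M$ and a vector $v$ such that, with $B=I$,
\begin{equation}\label{pde}
\tr\big(M\nabla^2F(0,1)\big)+v\cdot\nabla F(0,1)=0\qquad\text{for all }f\in C_c^\infty(\Rr^d).
\end{equation}
\end{lem}

\begin{proof}
Consider the linear space $\mathcal V$ of Hessians $\nabla^2F(0,1)$, where $f\in C_c^\infty$ ranges over the functions with $\nabla F(0,1)=0$. Suppose that $\mathcal V$ contains a positive definite matrix, coming from a function $f_0$. For large $R$,
\[
f=f_0-(1+2\sup|f_0|)\,e^{-|x|^2/R^2}
\]
is a strictly negative Schwartz function. By dominated convergence, the first and second derivatives of the relaxation of the added term tend to zero near $(0,1)$ as $R\to\infty$. Hence, for large $R$ and all $B$ near $I$, the relaxation of $f$ has a non-degenerate local minimum near $(0,1)$. Its basin is open, so $K$ is not collapsing.

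Therefore, $\mathcal V$ misses the open cone of positive definite matrices. By separation, some non-zero positive semidefinite $M$ is orthogonal to $\mathcal V$. The linear functional $f\mapsto\tr(M\nabla^2F(0,1))$ then vanishes on the kernel of $f\mapsto\nabla F(0,1)$, which gives \eqref{pde}.
\end{proof}

\subsection{Proof of Theorem \ref{kernel}}

\begin{proof}
\emph{Necessity in (a).}
Both families are closed under dilation, so we may suppose that $K$ is collapsing. Averaging \eqref{pde} over $O(d)$, we obtain $\alpha,\gamma\geq0$, not both zero, and $\eta\in\Rr$ such that
\begin{equation}\label{radial}
\int\big(\alpha\Delta f+\gamma\,z^T\nabla^2f\,z+\eta\,z\cdot\nabla f\big)\,dK=0
\qquad\text{for all }f\in C_c^\infty.
\end{equation}
Suppose first that $\alpha=0$. Testing with radial functions shows that the law of $\log|Z|$ on $\{Z\neq0\}$ solves a non-trivial differential equation with constant coefficients. Such an equation has no non-zero integrable solution. Thus, $Z=0$ almost surely. In that case, $\sigma$ is constant along the flow, so $K$ is not collapsing.

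Hence, $\alpha>0$. By elliptic regularity, $K$ has a smooth density $k(r)$, where $r=|z|$. Equation \eqref{radial} states that the smooth radial field
\[
\Big[(\alpha+\gamma r^2)k'+\big((d+1)\gamma-\eta\big)rk\Big]\frac zr
\]
is divergence-free, so it vanishes. The integrable solutions of this equation are Gaussian densities if $\gamma=0$ and Student densities if $\gamma>0$.

\emph{Necessity in (b).}
Here, \eqref{pde} reads $\int(qf''+\ell f')\,dK=0$, where $q\geq0$ is a non-zero polynomial of degree at most two and $\ell$ is affine. Hence, for some constant $\kappa$,
\[
\int(qg'+\ell g)\,dK=\kappa\int g\,dz\qquad\text{for all }g\in C_c^\infty.
\]
Take $g=\chi(\cdot/R)$ with $\int\chi=1$, divide by $R$, and let $R\to\infty$. Dominated convergence gives $\kappa=0$; that is, $(qK)'=\ell K$.

If $q>0$, then $K$ has a density proportional to $q^{-1}\exp\int\ell/q$, which is Gaussian or of Pearson type IV. Otherwise, we may suppose that $q=(z-z_0)^2$. On each side of $z_0$, the density is then a multiple of
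\[
|z-z_0|^{\ell'-2}\,e^{-\ell(z_0)/(z-z_0)}.
\]
This function fails to be integrable on at least one side, so $K$ cannot have full support.

\emph{Sufficiency in (a).}
The Gaussian case is Theorem \ref{main}. For the law \eqref{student}, identity \eqref{radial} holds with $\alpha=\gamma=1$ and $\eta=1-\nu$. By translation and scaling, the kernel solves
\begin{equation}\label{div}
\operatorname{div}\big(\sigma^{1-\nu}\nabla F\big)=0,
\end{equation}
and so does $F$, for every bounded $f$. Thus, $F$ is analytic, and Lemma \ref{alt} holds with the same proof. Because $F$ is not constant, its critical set is null.

By \eqref{div}, the Jacobian of the flow is $(\sigma(t)/\sigma(0))^{\nu-1}$. Consider the points whose trajectories stay in a given compact subset of $\{\sigma>0\}$. Their Jacobians are bounded below, and their trajectories approach the critical set. By Lemma \ref{null}, these points form a null set. Exhausting the half-space by compact sets completes the argument.

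\emph{Sufficiency in (b).}
For a Gaussian with arbitrary mean and variance, $F$ is obtained from the standard relaxation by a linear change of $(\mu,\sigma)$. This change preserves conditions (i) and (ii) of Lemma \ref{planar}, and we still have $|F_{\mu\mu}|\leq C|\nabla F|$ locally. Hence, the proof of Theorem \ref{main}(b) applies.

A Pearson type IV law satisfies $(qK)'=\ell K$ with $q$ a positive polynomial of degree two. Thus, \eqref{pde} holds with $M$ positive definite. By translation and scaling, $F$ solves the elliptic equation
\[
\sigma\tr(M\nabla^2F)+v\cdot\nabla F=0.
\]
Again, $F$ is analytic and non-constant, and Lemma \ref{alt} holds.

Let $P$ be a critical point. The leading Taylor polynomial $p$ of $F-F(P)$ has degree $k\geq2$ and solves $\tr(M\nabla^2p)=0$. In suitable linear coordinates, it is therefore the real part of $(x+iy)^k$. This gives conditions (i) and (ii) of Lemma \ref{planar} on a small disc. Moreover, $\nabla^2p$ is indefinite at each point of the unit circle. By compactness and homogeneity, there is a finite set $\mathcal E$ such that $\min_{e\in\mathcal E}F_{ee}\leq0$ near $P$, which gives (iii). Hence, the critical points are isolated, and each attracts finitely many trajectories.
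\end{proof}

\section{Diagonal covariances}\label{diag}

One of the extensions proposed in \cite{GG} gives each coordinate its own standard deviation. With $Z_1$ and $Z_2$ independent standard Gaussians, the functional becomes
\[
F=E\,f(\mu_1+\sigma_1Z_1,\ \mu_2+\sigma_2Z_2).
\]
A heat equation still holds in each pair $(\mu_i,\sigma_i)$, but collapse can fail.

\begin{pro}\label{counter}
There is a coercive function $f\in C^\infty(\Rr^2)$ of polynomial growth and a non-empty open set of initial conditions from which the gradient flow of $F$ satisfies
\[
(\mu_1,\sigma_1,\mu_2,\sigma_2)\to(0,1,0,0).
\]
\end{pro}

\begin{proof}
We use the second coordinate as a clock that drives a periodic forcing of the first. Let
\[
J_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
J_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
N=e^{-J_1}e^{sJ_2}e^{J_1},
\]
where $e^s=\coth^2 1$. The matrix $N$ maps the first axis to the second. Hence, $e^{-RJ_2}Ne^{-RJ_2}\to0$ as $R\to\infty$. Using pulses with disjoint supports, we obtain smooth $1$-periodic functions $\beta_1$ and $\beta_2$ for which the period map of
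\[
z'=-(\beta_1J_1+\beta_2J_2)z
\]
has norm at most $e^{-1}$. Let $M(\tau)=(\beta_1(\tau)J_1+\beta_2(\tau)J_2)\oplus1$. Then, the transition matrices of $w'=-Mw$ are bounded by $Ce^{-(\tau-\tau_0)}$.

Choose a smooth function $a$ with $a'(y)=e^{-1/y}$ on $(0,1]$ and $a(y)=y^2$ for $|y|\geq2$. Choose a smooth function $\omega$, supported in $[0,2]$, with $\omega=a''$ on $(0,1]$. With $H_j$ denoting the monic Hermite polynomials for the standard Gaussian, set
\[
f(x,y)=H_6(x)+a(y)+\omega(y)\Big[\tfrac16\beta_1(1/y)H_3(x)+\tfrac1{24}\beta_2(1/y)H_4(x)\Big].
\]
This function is coercive. It is also smooth, because $\omega$ is flat at $0$.

Write $y=\mu_2$ and $w=(\mu_1,\sigma_1-1,\sigma_2)$. Up to terms of third order in $w$, the Gaussian averages of $H_3/6$, $H_4/24$, and $H_6$ are $w_1w_2$, $w_2^2/2$, and $0$, respectively. Hence, uniformly for $0<y\leq1$ and $|w|\leq1$,
\[
\dot y=-a'(y)+O(|w|^2),\qquad \dot w=-a''(y)M(1/y)\,w+O(|w|^2).
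\]
Let $\tau=1/y$ be large. As long as $|w|\leq e^{-\tau}$, we have $\dot\tau=\tau^2e^{-\tau}(1+O(e^{-\tau}))$ and
\[
\frac{dw}{d\tau}=-M(\tau)w+O(\tau^{-2}|w|).
\]
By Duhamel's formula and Gronwall's inequality, $e^\tau|w(\tau)|\leq C_1e^{\tau_0}|w(\tau_0)|$, where $C_1\geq1$ does not depend on $\tau_0$. If $\tau_0$ is large and $|w(\tau_0)|<e^{-\tau_0}/(2C_1)$, the condition $|w|\leq e^{-\tau}$ therefore persists. Thus, $\tau\to\infty$, $y\to0$, and $w\to0$.
\end{proof}

\section{Conclusions and future work}

For confining objectives of polynomial growth, Gaussian relaxation with a scalar standard deviation collapses from almost every initial Gaussian, in every dimension. Among rotation-invariant laws, and up to dilation, only the Student laws share this property.

Three questions remain open. First, for $d\geq2$, we have not shown that Gaussian collapse holds for every $B$. By Proposition \ref{fixed}, only critical points with a vanishing Hessian could prevent it. Second, we do not know whether traps exist for full covariances, or for diagonal covariances when the objective is analytic or the axes are generic. Third, we have not treated the Monte Carlo implementation. For $d\geq2$, the strict saddle property in Theorem \ref{main}(a) is a natural starting point for that analysis.

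\begin{thebibliography}{BWBD86}

\bibitem[AAH12]{AAH} Y.~Akimoto, A.~Auger, and N.~Hansen. Convergence of the continuous time trajectories of isotropic evolution strategies on monotonic $C^2$-composite functions. In \emph{PPSN XII}, 2012.

\bibitem[AHW25]{AHW} E.~M. Achour, U.~L. Hryniewicz, and M.~Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.

\bibitem[Ang88]{An} S.~Angenent. The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.}, 390, 1988.

\bibitem[BC51]{BC} M.~Brelot and G.~Choquet. Espaces et lignes de Green. \emph{Ann. Inst. Fourier}, 3, 1951.

\bibitem[BRTW22]{BRTW} B.~Bah, H.~Rauhut, U.~Terstiege, and M.~Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Inf. Inference}, 11, 2022.

\bibitem[BWBD86]{BWBD} J.~Babaud, A.~Witkin, M.~Baudin, and R.~Duda. Uniqueness of the Gaussian kernel for scale-space filtering. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 8, 1986.

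\bibitem[CS07]{CS} L.~Caffarelli and L.~Silvestre. An extension problem related to the fractional Laplacian. \emph{Comm. Partial Differential Equations}, 32, 2007.

\bibitem[DM96]{DM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84, 1996.

\bibitem[FHKM26]{FHKM} M.~Fornasier, H.~Huang, J.~Klemenc, and G.~Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677.

\bibitem[GC95]{GC} L.~Griffin and A.~Colchester. Superficial and deep structure in linear diffusion scale space: isophotes, critical points and separatrices. \emph{Image Vision Comput.}, 13, 1995.

\bibitem[GG23]{GG} A.~A. Gomes and D.~A. Gomes. Derivative-free global minimization in one dimension: relaxation, Monte Carlo, and sampling. arXiv:2308.09050.

\bibitem[HLS16]{HLS} E.~Hazan, K.~Levy, and S.~Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. In \emph{ICML}, 2016.

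\bibitem[IWIT22]{IWIT} H.~Iwakiri, Y.~Wang, S.~Ito, and A.~Takeda. Single loop Gaussian homotopy method for non-convex optimization. In \emph{NeurIPS}, 2022.

\bibitem[{\L}oj84]{Lo} S.~{\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.

\bibitem[LSJR16]{LSJR} J.~Lee, M.~Simchowitz, M.~Jordan, and B.~Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.

\bibitem[Mee80]{Me} S.~Meerkov. Principle of vibrational control: theory and applications. \emph{IEEE Trans. Automat. Control}, 25, 1980.

\bibitem[Shu87]{Sh} M.~Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.

\bibitem[Won64]{Wo} E.~Wong. The construction of a class of stationary Markoff processes. \emph{Proc. Sympos. Appl. Math.}, 16, 1964.

\bibitem[WSG+14]{W} D.~Wierstra, T.~Schaul, T.~Glasmachers, Y.~Sun, J.~Peters, and J.~Schmidhuber. Natural evolution strategies. \emph{J. Mach. Learn. Res.}, 15, 2014.

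\bibitem[YP86]{YP} A.~Yuille and T.~Poggio. Scaling theorems for zero crossings. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 8, 1986.

\bibitem[YPSQ26]{YPSQ} Z.~Yi, C.~Pan, G.~Shi, and G.~Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520.

\end{thebibliography}

\end{document}
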